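\documentclass[final]{amsart}
\usepackage{amsmath,amsfonts,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\tFin}{\widetilde F_{\mathrm{in}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[The diffusion limit without the curse of dimensionality]{Deep neural networks overcome the curse of dimensionality in the diffusion limit of the Vlasov--Poisson--Fokker--Planck system on a cube}
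\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35Q84, 68T07, 65C05, 82C40}
\keywords{Vlasov--Poisson--Fokker--Planck system, Poisson--Nernst--Planck system, diffusion limit, curse of dimensionality, neural network, asymptotic-preserving scheme}

\begin{abstract}
Neural networks are applied to kinetic equations in the hope that they can handle a high dimension and a small Knudsen number $\eps$ together. We prove such a result for the Vlasov--Poisson--Fokker--Planck (VPFP) system on $(-1,1)^d$ with specular reflection and for its diffusion limit, the Poisson--Nernst--Planck (PNP) system. The initial distribution is at most $K$ times the Maxwellian, the background charge is at most $K$, and the data are $L$-Lipschitz in $x$ and compatible with the reflection. No smallness is required. Given a final time $T$, we find $\eps_0(K,L,T)>0$, independent of $d$, below which the solution exists and converges to the PNP solution at a rate independent of $d$. For $0\le\eps\le\eps_0$, the ratio of the solution to the Maxwellian can be evaluated from $\delta^{-2-o(1)}$ values of the data, uniformly in $d$ and $\eps$. Here $\delta$ is the root mean square error for the normalized Maxwellian measure. If the data are within $\delta^2$ of ReLU networks of size $S$, then at each positive time this ratio is within $\delta$ of a ReLU network of size $\delta^{-2-o(1)}(S+d\log 2d)$. The weights are sampled rather than trained, and as $\eps\to0$ they converge to those of a network for the PNP system. For $\eps_0<\eps\le1$ the same complexity bounds hold under an a priori bound on the solution.
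\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation: the diagram of diffusion limit in high dimension}
Lee, Jang and Hwang \cite{LJH} proposed to carry out the reduction of the Vlasov--Poisson--Fokker--Planck (VPFP) system to the Poisson--Nernst--Planck (PNP) system with deep neural network (DNN) solutions. Let $F_\eps$ be the VPFP solution divided by the Maxwellian, and let $\rho$ be the PNP solution. Their program is the diagram
\begin{equation}\label{diagram}
\begin{array}{ccc}
F^{nn}_\eps&\xrightarrow[\ \eps\to0\ ]{\text{Part IV}}&F^{nn}_0\\[2mm]
\text{\scriptsize Part II}\Big\downarrow\phantom{\text{\scriptsize Part II}}&&\phantom{\text{\scriptsize Part III}}\Big\downarrow\text{\scriptsize Part III}\\[2mm]
F_\eps&\xrightarrow[\ \eps\to0\ ]{\text{Part I}}&\rho
\end{array}
\end{equation}
They work on an interval. For the vertical arrows they estimate the error by a loss function at a fixed Knudsen number, with no bound on the size of the network. They observe the upper arrow numerically down to $\eps=0.05$. Their conclusion points to smaller $\eps$, to rates of convergence, and to higher dimensions.

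These three questions belong together. A network is worth using in place of a classical asymptotic-preserving (AP) scheme mainly if it escapes the exponential cost of a phase-space grid, and it has to do so uniformly in $\eps$. The aim of this paper is to establish \eqref{diagram} on the cube $(-1,1)^d$, for large data, with networks whose size is polynomial in $d$ and in the inverse accuracy and independent of $\eps$.

\subsection{Main results, difficulties and our strategy}
Fix $K\ge1$ and $T>0$. The initial distribution is at most $K$ times the Maxwellian and the background charge is at most $K$. Errors are measured in $L^2$ of the normalized Maxwellian measure, so they also control the relative $L^1$ error of the distribution when the mean density is of order one.

\begin{enumerate}
\item[(I)] Suppose that the data are $L$-Lipschitz in $x$ and compatible with the reflection. There is $\eps_0(K,L,T)>0$ such that, in every dimension, the solution exists on $[0,T]$ for $\eps\le\eps_0$ and is bounded in $L^\infty_{t,x}L^2_v$ independently of $d$ and $\eps$ (Theorem \ref{thm:exist}). It is within $C\eps(t^{-1/2}+\log(2/\eps))$ of the PNP solution, with $C$ independent of $d$ (Theorem \ref{thm:limit}).
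\item[(II)] Any solution with such a bound, for any $\eps\in[0,1]$, can be evaluated with root mean square error $\delta$ from $\delta^{-2-o(1)}$ values of the data (Theorem \ref{thm:sampling}). This number depends on neither $d$ nor $\eps$, and the exponent $2$ is optimal. If the data are within $\delta^2$ of ReLU networks of size $S$, the same procedure writes down, for each time, a ReLU network of size $\delta^{-2-o(1)}(S+d\log2d)$ with error $\delta$ (Theorem \ref{thm:network}).
\item[(III)] For the PNP system these conclusions hold for all bounded measurable data (Theorem \ref{thm:pnp}). No approximation in a fixed linear space has polynomial size (Proposition \ref{prop:linear}).
\item[(IV)] In the setting of (I), the networks of (II) converge to those of (III) as $\eps\to0$ with the architecture fixed (Theorem \ref{thm:ap}). Moreover, one network of polynomial size in the variables $(\eps,t,x,v)$ is accurate for all $\eps\in[0,\eps_0]$ and $t\in[\delta,T]$ (Theorem \ref{thm:single}).
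\end{enumerate}

The first difficulty is analytic. The Coulomb field is usually controlled by Sobolev inequalities and $L^p$ bounds with $p>d$, which are not uniform in the dimension. We use Schauder estimates in the Hilbert--Schmidt norm instead. We then study the Jacobian of the map from initial to final position, with the initial velocity and the noise frozen. Its logarithmic derivative $B$ solves a Riccati equation. The equation for $\tr B$ involves only $\dv E$, which the Poisson equation gives, and $\eps^2\tr B^2$, which the Hilbert--Schmidt norm controls. Hence no factor $d$ appears.

The second difficulty is that a Picard iteration needs about $\log(1/\delta)/\log\log(1/\delta)$ nested steps. A Monte Carlo estimator that loses a power of $d$ at each step therefore has superpolynomial cost. The natural estimator of the vector $E$ does lose a factor $d$ in variance. We observe that the Duhamel formula needs only the scalar $\xi\cdot E(x)$, where $\xi$ is a Gaussian vector that has already been drawn. As a function of $\xi$, this scalar is an integral of projections on the first Wiener chaos. We approximate the projection by a signed combination of Mehler operators, a device taken from Pisier's estimate of the $K$-convexity constant \cite[Chapter 2]{Pisier}. One value of the charge density, at a point correlated with $\xi$, then estimates $\xi\cdot E(x)$ with a weight that is independent of $d$ and polylogarithmic in the accuracy. We insert this estimator in a multilevel Picard recursion \cite{EHJK,HJKNW} and let its accuracy depend on the level.

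\subsection{The VPFP and the PNP systems}
Let $\Omega=(-1,1)^d$ and $M(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$, and write $\av{\varphi}=\int\varphi M\,dv$. For $0<\eps\le1$ the VPFP system is
\begin{equation}\label{VPFP}
\begin{gathered}
\eps^2\partial_tf_\eps+\eps v\cdot\nabla_xf_\eps+\eps E_\eps\cdot\nabla_vf_\eps=\nabla_v\cdot(vf_\eps+\nabla_vf_\eps),\qquad f_\eps(0)=M\Fin,\\
E_\eps=-\nabla\Phi_\eps,\qquad-\Delta\Phi_\eps=\rho_\eps-h,\qquad\rho_\eps=\int f_\eps\,dv,
\end{gathered}
\end{equation}
where $h(x)$ is the background charge. We put $F_\eps=f_\eps/M$, so that $\rho_\eps=\av{F_\eps}$. The PNP system is
\begin{equation}\label{PNP}
\partial_t\rho=\nabla\cdot(\nabla\rho-\rho E),\qquad E=-\nabla\Phi,\qquad-\Delta\Phi=\rho-h,\qquad\rho(0)=\av{\Fin}.
\end{equation}
We regard \eqref{PNP} as the case $\eps=0$ and set $F_0=\rho_0=\rho$ and $E_0=E$ for $t>0$. The index $\eps$ is dropped when it is fixed.

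\subsection{Boundary conditions and the class of solutions}
Let $R_i$ change the sign of the $i$-th coordinate. On the faces $x_i=\pm1$ we impose $f_\eps(t,x,v)=f_\eps(t,x,R_iv)$ for \eqref{VPFP}, zero flux for \eqref{PNP}, and $\partial_{x_i}\Phi=0$ for both.

Let $\varpi$ be the $4$-periodic function with $\varpi(y)=y$ on $[-1,1]$ and $\varpi(2-y)=\varpi(y)$. We extend functions to the torus $\TT^d=(\R/4\mathbb Z)^d$ by composing with the folding map
\begin{equation}\label{fold}
(x_i,v_i)\longmapsto(\varpi(x_i),\varpi'(x_i)v_i),\qquad i=1,\dots,d.
\end{equation}
Weak solutions of the boundary value problems correspond to periodic weak solutions that are invariant under the reflections $(x_i,v_i)\mapsto(2-x_i,-v_i)$. We work with these and take them weakly continuous in time.

Lebesgue measure on $\Omega$ or $\TT^d$ is normalized to have mass one. We put $\mu=M(v)\,dx\,dv$ and write $\|\cdot\|$ for the norm of $L^2(\mu)$. For a random function $U$, the symbol $\|U\|$ means $(\EE\int|U|^2d\mu)^{1/2}$.

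\begin{definition}
The data are \emph{$K$-bounded} if $\Fin$ and $h$ are Borel functions with values in $[0,K]$ and $\int\Fin\,d\mu=\int h\,dx$. A \emph{$K$-bounded solution} is a nonnegative weak solution such that $\av{F^2}\le K^2$ on $(0,T]\times\Omega$.
\end{definition}

Such a solution satisfies $0\le\rho\le K$. The following hypothesis is used only to prove existence for $\eps>0$:
\begin{equation}\label{Lip}
\begin{gathered}
\text{$h$ and each $\Fin(\cdot,v)$ are $L$-Lipschitz on $\overline\Omega$ for the Euclidean distance,}\\
\Fin(x,v)=\Fin(x,R_iv)\quad\text{whenever }x_i=\pm1.
\end{gathered}
\end{equation}
The data may depend on all the variables, for instance through $d^{-1/2}\sum_i\sin(\pi x_i/2)$. The Neumann spectral gap of $\Omega$ is $\pi^2/4$ for every $d$, so the electric coupling does not fade as $d\to\infty$.

\subsection{Mathematical results on the diffusion limit}
The limit was obtained by compactness in \cite{PS,Goudon,EM}, and with reflecting walls in \cite{WLL}. Quantitative results are known for weak coupling \cite{HR} and near equilibrium \cite{Zhong}. The work closest to Part I is that of Blaustein \cite{Blaustein}, who treats large data in every fixed dimension with an almost optimal rate. His argument uses $L^p$ bounds with $p>d$. The new point of Part I is that the threshold and the constants do not depend on $d$. For large-data regularity at a fixed Knudsen number in dimension three, see \cite{Bouchut,JWu}.

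\subsection{Existing numerical methods and asymptotic-preserving schemes}
The notion of an AP scheme is due to Jin \cite{Jin}. Following \cite{HJJL,LJH}, loss functions adapted to singular limits were designed for linear transport in \cite{LWX,JMW} and for the high-field regime of the VPFP system in \cite{JMZ,JZ}. High dimension is a stated motivation of this literature, but we know of no bound there on the size of a network that is polynomial in $d$. Branching representations of nonlinear equations appear in \cite{FLV} for the Vlasov--Poisson system and in \cite{HOTTW} for semilinear equations with gradient terms. Such representations generally need a short time or a small nonlinearity.

\subsection{Neural networks and the curse of dimensionality}
Networks of polynomial size are known for linear Kolmogorov equations \cite{GHJW}, for the Dirichlet problem \cite{GH}, for semilinear heat equations \cite{HJKN}, and for McKean--Vlasov equations with Lipschitz coefficients \cite{NN}. The nonlinear results rest on multilevel Picard approximation \cite{EHJK,HJKNW,HKN}. We follow this method, as well as the idea of \cite{HJKN} of reading one realization of the algorithm as a network. Gradient terms are treated in \cite{HJK} when they are Lipschitz for the maximum norm of the gradient. These results do not cover a Coulomb force or a singular parameter. To our knowledge, Theorems \ref{thm:sampling} and \ref{thm:network} are the first of their kind for a kinetic equation with a self-consistent Coulomb field, even at a fixed $\eps$. Convergence of gradient training is a separate question (see for instance \cite{SSC}), which we do not address.

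\subsection{Outline of the paper}
Section \ref{sec:I} is Part I of the diagram. Section \ref{sec:method} describes the algorithm. Sections \ref{sec:II}, \ref{sec:III} and \ref{sec:IV} are Parts II, III and IV. Section \ref{sec:concl} lists what remains open.

For vectors and tensors, $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm, and
\[
[u]=\sup_{x\ne y}\frac{|u(x)-u(y)|}{|x-y|^{1/2}}.
\]
The letter $C$ denotes absolute constants, and subscripts show any dependence. No constant depends on $d$ or $\eps$, except in Remark \ref{rem:class}. A Gaussian vector is a random vector with density $M$.

\section{Part I. On convergence of the VPFP solution to the PNP solution, uniformly in the dimension}\label{sec:I}

\subsection{The Coulomb field}
Let $H_r=e^{r\Delta}$ on $\TT^d$. The field generated by a charge $g$ is
\[
E[g]=-\int_0^\infty\nabla H_rg\,dr,\qquad\dv E[g]=g-\int g\,dx.
\]
The next lemma is a periodic form of the Schauder estimates known in infinite dimensions \cite{PZ}.

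\begin{lemma}\label{lem:field}
For $k=1,2,3$ and $r>0$,
\begin{equation}\label{heat}
\|\nabla^kH_rg\|_\infty\le Ce^{-r/2}r^{-k/2}\min\{\|g\|_\infty,\,[g]r^{1/4}\}.
\end{equation}
Moreover $\|E[g]\|\le\|g\|$, and if $\|g\|_\infty\le G$, then
\begin{equation}\label{schauder}
\|E[g]\|_\infty\le CG,\qquad\|\nabla E[g]\|_\infty\le CG\log(1+[g]/G),\qquad[\nabla E[g]]\le C[g].
\end{equation}
\end{lemma}

\begin{proof}
For a tensor field $u$ we have $\nabla H_ru(x)=(2r)^{-1/2}\EE[u(x+\sqrt{2r}\xi)\otimes\xi]$ with $\xi$ Gaussian. The coordinates of $\xi$ are orthonormal, so Bessel's inequality gives
\begin{equation}\label{bessel}
\|\nabla H_ru\|_\infty\le(2r)^{-1/2}\|u\|_\infty.
\end{equation}
The function $g_1(x)=\inf_y(g(y)+\lambda|x-y|)$ is $\lambda$-Lipschitz, and $|g-g_1|\le[g]^2/(4\lambda)$. Taking $\lambda=[g]r^{-1/4}$ and applying \eqref{bessel} to $g-g_1$, we get $\|\nabla H_rg\|_\infty\le C[g]r^{-1/4}$.

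Let $p_r$ be the heat kernel of $\TT^1$. For $r\ge1$ its Fourier series gives $|1-1/p_r|\le Ce^{-2r}$. Since $\partial_iu$ has mean zero in the $i$-th variable,
\[
\partial_iH_ru(x)=\int\partial_iu(x+y)\Big(1-\frac1{p_r(y_i)}\Big)\prod_jp_r(y_j)\,dy.
\]
Squaring and summing over $i$ gives $\|\nabla H_ru\|_\infty\le Ce^{-2r}\|\nabla u\|_\infty$. We apply this to $u=H_1g$ and obtain \eqref{heat} for $k=1$, with $e^{-r}$ in place of $e^{-r/2}$. For $k=2,3$, apply \eqref{bessel} $k-1$ times with time $r/4$ to $\nabla H_{r-(k-1)r/4}g$.

The first two bounds in \eqref{schauder} follow by integrating \eqref{heat}. For the third,
\[
|\nabla E[g](x)-\nabla E[g](y)|\le C[g]\int_0^\infty\min\{r^{-3/4},|x-y|r^{-5/4}\}\,dr\le C[g]|x-y|^{1/2}.
\]
The $L^2$ bound holds because every nonzero frequency has length at least $\pi/2$.
\end{proof}

\subsection{The free flow and the Duhamel formula}
The characteristics of \eqref{VPFP} solve
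\begin{equation}\label{sde}
d\mathsf X=\eps^{-1}\mathsf V\,dt,\qquad d\mathsf V=\big(\eps^{-1}E(t,\mathsf X)-\eps^{-2}\mathsf V\big)dt+\sqrt2\,\eps^{-1}dW.
\end{equation}
For $\eps=0$ they solve $d\mathsf X=E\,dt+\sqrt2\,dW$. For $\eps>0$, let $P^\eps_\tau$ be the transition operator of \eqref{sde} with $E=0$, and let $A^\eps_\tau=\eps^{-1}\nabla_vP^\eps_\tau$. We also set $P^0_\tau\varphi=H_\tau\av\varphi$ and $A^0_\tau\varphi=\nabla H_\tau\av\varphi$.

For $\tau>0$ define
\begin{gather*}
\kappa=e^{-\tau/\eps^2},\qquad\alpha=\frac{1-\kappa}{1+\kappa},\qquad\beta=\eps\alpha,\qquad\sigma^2=2\tau-4\eps^2\alpha,\\
\omega_1=\frac{\kappa/\eps}{\sqrt{1-\kappa^2}},\qquad\omega_2=\frac\alpha\sigma,\qquad\omega=(\omega_1^2+\omega_2^2)^{1/2}.
\end{gather*}
At $\eps=0$ we take $\kappa=\kappa/\eps=0$. All these quantities are then continuous in $\eps\in[0,1]$. Given $z=(x,v)$ and independent Gaussian vectors $\zeta_1,\zeta_2$, the \emph{backward step of length $\tau$ from $z$} consists of $Z_\tau=(X,V)$ and $\xi_\tau$, where
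\begin{equation}\label{step}
\begin{gathered}
V=\kappa v+\sqrt{1-\kappa^2}\,\zeta_1,\qquad X=x-\beta(v+V)-\sigma\zeta_2,\\
\xi_\tau=\omega^{-1}\big(\omega_1(\sqrt{1-\kappa^2}\,v-\kappa\zeta_1)+\omega_2\zeta_2\big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:step}
We have $\omega\le C\tau^{-1/2}$. If $z$ has law $\mu$, then $Z_\tau$ has law $\mu$, $\xi_\tau$ is a Gaussian vector independent of $Z_\tau$, and
\begin{equation}\label{bismut}
P^\eps_\tau\varphi(Z_\tau)=\EE[\varphi(z)\,|\,Z_\tau],\qquad A^\eps_\tau\varphi(Z_\tau)=\omega\,\EE[\xi_\tau\varphi(z)\,|\,Z_\tau].
\end{equation}
\end{lemma}

\begin{proof}
With $\theta=\tau/\eps^2$,
\[
\tau\omega^2=\frac{\theta}{e^{2\theta}-1}+\frac{\theta\tanh^2(\theta/2)}{2\theta-4\tanh(\theta/2)}.
\]
This continuous function tends to $2$ at $0$ and to $1/2$ at infinity, so it is bounded.

Put $\zeta_1'=\sqrt{1-\kappa^2}\,v-\kappa\zeta_1$. Then $V,\zeta_1',\zeta_2$ are independent Gaussian vectors, $X$ is uniform and independent of them, and
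\[
v=\kappa V+\sqrt{1-\kappa^2}\,\zeta_1',\qquad x=X+\beta(V+v)+\sigma\zeta_2.
\]
Given $(X,V)$, the pair $(x,v)$ is thus normal with mean $(X+\eps(1-\kappa)V,\kappa V)$. In each coordinate the variances are $2\tau-\eps^2(3-4\kappa+\kappa^2)$ and $1-\kappa^2$, and the covariance is $\eps(1-\kappa)^2$. This is the transition law of \eqref{sde} with $E=0$, which proves the first identity. Differentiating it and integrating by parts in $\zeta_2$ and $\zeta_1'$,
\[
\nabla_VP^\eps_\tau\varphi=\EE\big[\beta\nabla_x\varphi+\kappa(\beta\nabla_x\varphi+\nabla_v\varphi)\,\big|\,Z_\tau\big]=\eps\,\EE\big[(\omega_2\zeta_2+\omega_1\zeta_1')\varphi\,\big|\,Z_\tau\big].
\]
For $\eps=0$ we have $x=X+\sqrt{2\tau}\,\xi_\tau$, and both identities are immediate.
\end{proof}

For a function $\Psi(t,z,\xi)$, let
\[
\D\Psi(t,z)=\int_0^t\omega(\tau)\,\EE\,\Psi(t-\tau,Z_\tau,\xi_\tau)\,d\tau,
\]
where the backward steps start from $z$. Write $e[g](x,\xi)=\xi\cdot E[g](x)$. Test the equation with $s\mapsto P^\eps_{t-s}\varphi$ and use \eqref{bismut}. For every $\eps\in[0,1]$, a $K$-bounded solution then satisfies, with $g=\rho-h$,
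\begin{equation}\label{duhamel}
F(t)=(P_t^\eps)^*\Fin+\int_0^t(A^\eps_{t-s})^*(FE[g])(s)\,ds=(P_t^\eps)^*\Fin+\D(Fe[g])(t).
\end{equation}
The adjoints are taken in $L^2(\mu)$, and $(P^\eps_t)^*\Fin(z)=\EE\Fin(Z_t)$.

Let $\mathcal L$ be a linear map from functions of $x$ to functions of $(x,\xi)$. We denote by $\|\mathcal L\|_*$ the larger of its norms from $L^p_x$ to $L^p_xL^2(M\,d\xi)$ for $p=2$ and $p=\infty$. Lemma \ref{lem:field} gives $\|e\|_*\le C$. Put $\|u\|_{(\lambda)}=\sup_{0<t\le T}e^{-\lambda t}\|u(t)\|$.

\begin{lemma}\label{lem:stab}
If $\av{F^2}\le K^2$ and $|\tilde g|\le K$, then
\[
\big\|\D(\widetilde F\mathcal L[\tilde g]-F\mathcal L[g])\big\|_{(\lambda)}\le CK\|\mathcal L\|_*\,\lambda^{-1/2}\big(\|\widetilde F-F\|_{(\lambda)}+\|\tilde g-g\|_{(\lambda)}\big).
\]
The functions $\widetilde F$ and $\tilde g$ may be random.
\end{lemma}

\begin{proof}
The argument of $\D$ is $\Psi=(\widetilde F-F)\mathcal L[\tilde g]+F\mathcal L[\tilde g-g]$. In the first term we integrate first in $\xi$, and in the second we integrate first in $v$. This bounds the norm of $\Psi(s)$ in $L^2(\mu\otimes M\,d\xi)$ by $K\|\mathcal L\|_*(\|\widetilde F-F\|+\|\tilde g-g\|)(s)$. By Lemma \ref{lem:step} and Jensen's inequality,
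\begin{equation}\label{volterra}
\|\D\Psi(t)\|\le CK\|\mathcal L\|_*\int_0^t(t-s)^{-1/2}\big(\|\widetilde F-F\|+\|\tilde g-g\|\big)(s)\,ds.
\end{equation}
Finally $\int_0^\infty\tau^{-1/2}e^{-\lambda\tau}d\tau=\sqrt{\pi/\lambda}$.
\end{proof}

Taking $\lambda$ large shows that $K$-bounded solutions are unique and depend on $(\Fin,h)$ in a Lipschitz way in $L^2(\mu)$.

\subsection{Existence with bounds independent of the dimension}
Let $\vartheta=\min\{\eps,\sqrt T\}\le1$.

\begin{theorem}\label{thm:exist}
Let $K\ge1$ and $T>0$. There are $c>0$ and $K_*\ge K$, depending only on $K$ and $T$, such that the following holds in every dimension. Let the data be $K$-bounded and $\eps\in[0,1]$. Assume either that $\eps=0$, or that \eqref{Lip} holds and
\begin{equation}\label{threshold}
\min\{\eps,\sqrt T\}\,\log(1+\sqrt L)\le c.
\end{equation}
Then there is a unique $K_*$-bounded solution.
\end{theorem}

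We set $\eps_0=\min\{1,c/\log(1+\sqrt L)\}$, so that \eqref{threshold} holds for $\eps\le\eps_0$.

The proof starts with a given field. It uses the initial position as a variable of integration, which is a familiar idea for Vlasov equations with strong friction; compare \cite{Jabin,HM}.

\begin{lemma}\label{lem:jac}
Let $E$ and $\nabla E$ be continuous on $[0,T]\times\TT^d$. Assume that $\dv E\ge-D$ with $D\ge0$, and that $|\nabla E(t,x)|\le\Lambda(t)$, where $\Lambda$ is nondecreasing and $\vartheta\Lambda(T)\le1/8$. Let $0\le\Fin\le K$ and $\sup_v[\Fin(\cdot,v)]\le\ell$. Transport $\Fin\mu$ along the characteristics, and let $\rho$ be the spatial density. Then $\rho$ is continuous, $\rho\le Ke^{(D+1)T}$, and with $\Gamma(t)=\exp\int_0^t\Lambda$,
\begin{equation}\label{holder}
\frac{[\rho(t)]}{\Gamma(t)}\le e^{(D+1)T}\Big(\ell+K\int_0^t\frac{[\dv E(s)]+[\nabla E(s)]}{\Gamma(s)}\,ds\Big).
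\end{equation}
\end{lemma}

\begin{proof}
Freeze the initial velocity $\mathsf V_0$ and the Brownian path. Let $\mathsf X_t(y)\in\R^d$ be the position that starts from $y$, and put $J=\nabla_y\mathsf X_t$. For $\eps>0$,
\[
\eps^2\ddot J+\dot J=\nabla E(t,\mathsf X_t)J,\qquad J(0)=I,\qquad\dot J(0)=0.
\]
As long as $J$ is invertible, $B=\dot JJ^{-1}$ solves $\eps^2\dot B+B=\nabla E-\eps^2B^2$ with $B(0)=0$. That is,
\begin{equation}\label{riccati}
B(t)=\int_0^t\eps^{-2}e^{-(t-s)/\eps^2}\big(\nabla E(s,\mathsf X_s)-\eps^2B(s)^2\big)\,ds.
\end{equation}
For $\eps=0$ we simply have $B=\nabla E(t,\mathsf X_t)$, and the estimates below hold as well.

The kernel in \eqref{riccati} has mass at most $m=\min\{1,T/\eps^2\}$, and $\eps^2m=\vartheta^2$. Fix $t$. On an initial subinterval of $[0,t]$ where $|B|\le2m\Lambda(t)$, we have
\begin{equation}\label{smallB}
\eps^2|B|\le\tfrac14,\qquad\eps^2|B|^2\le\min\{\tfrac12\Lambda(t),\tfrac1{16}\}.
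\end{equation}
Then \eqref{riccati} improves the bound to $|B|\le\frac32m\Lambda(t)$. By continuity, $J$ stays invertible, and \eqref{smallB} and $|B(t)|\le2\Lambda(t)$ hold on $[0,T]$.

The map $\mathsf X_t$ is a local diffeomorphism that differs from the identity by a periodic map. It is therefore a diffeomorphism of $\R^d$ and of $\TT^d$. The change of variables $x=\mathsf X_t(y)$ gives
\begin{equation}\label{density}
\rho(t,x)=\EE\Big[\Fin(y,\mathsf V_0)\exp\Big(-\int_0^t\tr B(s,y)\,ds\Big)\Big],\qquad y=\mathsf X_t^{-1}(x),
\end{equation}
where $\mathsf V_0$ is Gaussian. Take the trace in \eqref{riccati} and use $|\tr B^2|\le|B|^2$. This gives $\tr B\ge-D-1$, and hence the upper bound and the continuity of $\rho$.

Now fix $t$ and two points $x,x'$, with preimages $y,y'$ and matrices $B,B'$. For $s\le t$, the derivative of $\mathsf X_s\circ\mathsf X_t^{-1}$ is $J(s)J(t)^{-1}$, which has operator norm at most $\exp(2\int_s^t\Lambda)$. Hence
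\[
u(s):=|\mathsf X_s(y)-\mathsf X_s(y')|^{1/2}\le|x-x'|^{1/2}\,\Gamma(t)/\Gamma(s).
\]
By \eqref{smallB}, both $\eps^2|B^2-B'^2|$ and $\eps^2|\tr(B^2-B'^2)|$ are at most $\frac12|B-B'|$. Subtract the two equations \eqref{riccati} and integrate in time. This gives $\int_0^t|B-B'|\le2\int_0^t[\nabla E]u$. Doing the same with the traces,
\[
\int_0^t|\tr B-\tr B'|\,ds\le\int_0^t\big([\dv E]+[\nabla E]\big)u\,ds.
\]
Together with $|\Fin(y,\mathsf V_0)-\Fin(y',\mathsf V_0)|\le\ell u(0)$ and \eqref{density}, this proves \eqref{holder}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Assume \eqref{Lip} first. The extended data are $L$-Lipschitz in $x$, so their H\"older seminorms are at most $\ell=\sqrt{KL}$.

\emph{Step 1. An invariant set.} Put $K_1=Ke^{(K+1)T}$. Given a nondecreasing function $Y\ge0$, let $\mathcal C$ be the set of continuous $\rho$ with
\[
0\le\rho\le K_1,\qquad\int\rho(t)\,dx=\int h\,dx,\qquad[\rho(t)-h]\le Y(t).
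\]
For $\rho\in\mathcal C$ and $E=E[\rho-h]$, Lemma \ref{lem:field} gives
\[
\dv E\ge-K,\qquad|\nabla E|\le\Lambda:=CK_1\log(1+Y),\qquad[\dv E]+[\nabla E]\le CY.
\]
Suppose that $\vartheta\Lambda(T)\le1/16$. By Lemma \ref{lem:jac}, the density $\tilde\rho$ produced by $E$ satisfies $\tilde\rho\le K_1$ and
\[
[\tilde\rho(t)-h]\le C_1\Gamma(t)\Big(\ell+\int_0^t\frac Y\Gamma\,ds\Big),\qquad C_1=C_1(K,T)\ge1.
\]
The right-hand side equals $Y(t)$ if we define $Y$ by
\[
\dot Y=\big(CK_1\log(1+Y)+C_1\big)Y,\qquad Y(0)=C_1\ell.
\]
Since $Y/(1+Y)\le\min\{1,\log(1+Y)\}$, we have $\frac d{dt}\log(1+Y)\le(CK_1+C_1)\log(1+Y)$. Thus $Y$ exists on $[0,T]$ and $\Lambda(T)\le C_{K,T}\log(1+\sqrt L)$. For a suitable $c$, condition \eqref{threshold} gives $\vartheta\Lambda(T)\le1/16$, and then $\tilde\rho\in\mathcal C$.

\emph{Step 2. The bound in $L^\infty_xL^2_v$.} Only $\eps>0$ needs an argument. Let $F$ be the density with respect to $\mu$ of the transported measure. Start the free process $\mathsf Z=(\mathsf X,\mathsf V)$ from $\mu$, and let
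\[
\mathcal E[E]=\exp\Big(\frac1{\sqrt2}\int_0^tE\cdot dW-\frac14\int_0^t|E|^2ds\Big).
\]
Girsanov's theorem gives $F(t,\mathsf Z_t)=\EE[\Fin(\mathsf Z_0)\mathcal E[E]\,|\,\mathsf Z_t]$. Also $\mathcal E[E]^2=\mathcal E[2E]\exp(\frac12\int_0^t|E|^2)$ and $|E|\le CK_1$. By Jensen's inequality,
\[
\av{F^2}(t,x)\le K^2e^{CK_1^2T}\,\EE\big[\mathcal E[2E]\,\big|\,\mathsf X_t=x\big].
\]
The last factor is the spatial density produced by the field $2E$ from the datum $1$. By Lemma \ref{lem:jac} it is at most $e^{(2K+1)T}$. Hence $\av{F^2}\le K_*^2$ for some $K_*=K_*(K,T)\ge K_1$.

\emph{Step 3. Convergence.} Start from $\rho^0=h\in\mathcal C$. Let $F^{k+1}$ be produced by the field $E[\rho^k-h]$, and put $\rho^{k+1}=\av{F^{k+1}}$. Then
\[
F^{k+1}=(P^\eps_t)^*\Fin+\D(F^{k+1}e[\rho^k-h]).
\]
For large $\lambda$, Lemma \ref{lem:stab} gives $\|F^{k+1}-F^k\|_{(\lambda)}\le\frac12\|F^k-F^{k-1}\|_{(\lambda)}$. The limit is a $K_*$-bounded periodic solution. By uniqueness it is invariant under the reflections.

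If $\eps=0$, then \eqref{threshold} holds for every $L$, and only $\av\Fin$ enters the problem. For general data we apply the result to $H_r\av\Fin$ and $H_rh$. We then let $r\to0$, using the Lipschitz dependence on the data.
\end{proof}

\begin{remark}\label{rem:class}
The constant $c$ can be taken nonincreasing in $T$. Thus \eqref{threshold} covers all $\eps\in[0,1]$ when $T$ is short or $L$ is small.

For fixed $d$ and $\eps>0$, the class of $K$-bounded solutions is a natural one. If $E$ is bounded, then $K\exp(\lambda t+|v|^2/8)$ is a supersolution of the equation for $F$ as soon as $\lambda\ge d/(4\eps^2)+\|E\|_\infty^2$. So a solution with bounded data and bounded field is $K'$-bounded for some $K'$, which may depend on $d$ and $\eps$.
\end{remark}

\subsection{The diffusion limit}

\begin{theorem}\label{thm:limit}
Let the data be $K$-bounded, let $F_\eps$ be a $K$-bounded solution with $0<\eps\le1$, and let $\rho$ solve \eqref{PNP}. Then for $0<t\le T$,
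\[
\|F_\eps(t)-\rho(t)\|+\|E_\eps(t)-E_0(t)\|\le C_{K,T}\,\eps\big(t^{-1/2}+\log(2/\eps)\big).
\]
\end{theorem}

We need estimates on the free operators. Part (b) below is used in Part IV.

\begin{lemma}\label{lem:op}
The following hold in the operator norm of $L^2(\mu)$.

\emph{(a)} $\|P^\eps_\tau-P^0_\tau\|\le C\eps\tau^{-1/2}$ and $\|A^\eps_\tau-A^0_\tau\|\le C\min\{\tau^{-1/2},\eps/\tau\}$.

\emph{(b)} There is an absolute constant $p\ge1$ such that, for $0<\tau_0\le1$, the operators $P^\eps_\tau$ and $A^\eps_\tau$ are Lipschitz in $(\eps,\tau)\in[0,1]\times[\tau_0,T]$ with constant $C_T\tau_0^{-p}$.
\end{lemma}

\begin{proof}
For $|q|\le1$ let $O_q\psi(v)=\EE\psi(qv+\sqrt{1-q^2}\,\zeta)$ be the Mehler operator. It acts as $q^m$ on the Hermite polynomials of degree $m$. Let $\Pi_m$ be the projection on their span. On functions $e^{i\nu\cdot x}\psi(v)$, the proof of Lemma \ref{lem:step} gives
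\begin{align*}
P^\eps_\tau&=e^{-\sigma^2|\nu|^2/2}\,e^{i\beta\nu\cdot v}\,O_\kappa\,e^{i\beta\nu\cdot v},\\
A^\eps_\tau&=e^{-\sigma^2|\nu|^2/2}\,e^{i\beta\nu\cdot v}\Big(i\alpha\nu O_\kappa+\frac\kappa\eps O_\kappa\nabla_v\Big)e^{i\beta\nu\cdot v}.
\end{align*}

(a) For $\tau\le4\eps^2$ we use $\|P^\eps_\tau\|\le1$ and $\|A^\eps_\tau\|\le\omega$. The latter follows from \eqref{bismut} and Bessel's inequality. For $\tau\ge4\eps^2$ we have $\sigma^2\ge\tau$ and
\begin{gather*}
|\sigma^2/2-\tau|\le2\eps^2,\qquad|1-\alpha|\le2\kappa,\qquad\|O_\kappa-\Pi_0\|\le\kappa\le\eps^2/\tau,\\
\|O_\kappa\nabla_v\|\le C,\qquad\|e^{i\beta\nu\cdot v}\Pi_0e^{i\beta\nu\cdot v}-\Pi_0\|\le2\eps|\nu|.
\end{gather*}
The last bound holds because $\av{(\nu\cdot v)^2}=|\nu|^2$. Since $|\nu|^ke^{-\tau|\nu|^2/2}\le C\tau^{-k/2}$ for $k\le3$, part (a) follows.

(b) The five parameters $\kappa,\kappa/\eps,\alpha,\beta,\sigma^2$ and their first derivatives in $(\eps,\tau)$ are bounded by $C_T$ times an absolute power of $1/\tau_0$. This is because $\eps^{-k}\kappa\le C_k\tau^{-k/2}$. Also $\sigma^2\ge\tau_0^3/C$ and $1-\kappa\ge\tau_0/C$. Multiplication by $\nu\cdot v$ changes the Hermite degree by one and has norm at most $2|\nu|\sqrt{m+1}$ on degree $m$, and $\nabla_v$ has norm $\sqrt m$ there. Hence the derivatives of the two formulas with respect to the five parameters have norm at most
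\[
C(1+\kappa/\eps)(1+|\nu|)^3e^{-\sigma^2|\nu|^2/2}\sup_{m\ge0}(1+m)^2\kappa^m\le C(1+\kappa/\eps)(1+\sigma^{-3})(1-\kappa)^{-2}.
\]
The chain rule gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We use the following form of Gr\"onwall's lemma. Let $u,w\ge0$, with $u$ bounded and $u(t)\le w(t)+C_{K,T}\int_0^t(t-s)^{-1/2}u(s)\,ds$. Then
\begin{equation}\label{gronwall}
u(t)\le w(t)+C_{K,T}\sup_{t'\le T}\int_0^{t'}(t'-s)^{-1/2}w(s)\,ds.
\end{equation}
To see this, estimate $\sup_te^{-\lambda t}(u-w)_+$ with $\lambda$ large.

By Theorem \ref{thm:exist}, $\rho$ is $K_*$-bounded. By \eqref{duhamel}, with $\D$ taken at the value $\eps$,
\begin{multline*}
F_\eps(t)-\rho(t)=(P^\eps_t-P^0_t)^*\Fin+\int_0^t(A^\eps_{t-s}-A^0_{t-s})^*(\rho E_0)(s)\,ds\\
+\D\big(F_\eps e[\rho_\eps-h]-\rho\,e[\rho-h]\big)(t).
\end{multline*}
By Lemma \ref{lem:op}(a), the first two terms have norm at most $w(t)=C_{K,T}\,\eps(t^{-1/2}+\log(2/\eps))$. We bound the third by \eqref{volterra} and apply \eqref{gronwall}. Finally $\|E_\eps-E_0\|\le\|F_\eps-\rho\|$.
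\end{proof}

\section{Methodology: the sampling approach}\label{sec:method}

\subsection{The Coulomb field along a Gaussian direction}
Fix an integer $N\ge1$. For $\iota=1,\dots,2N$ put
\[
\phi_\iota=\frac{(2\iota-1)\pi}{2N},\qquad\mathsf p_\iota=\frac1{4N^2\sin^2(\phi_\iota/2)}.
\]
The interpolation formula of M. Riesz \cite{Riesz} states that $\sum_\iota\mathsf p_\iota=1$, and that every trigonometric polynomial $u$ of degree at most $N$ satisfies
\begin{equation}\label{riesz}
u'(0)=N\sum_{\iota=1}^{2N}(-1)^{\iota+1}\mathsf p_\iota\,u(\phi_\iota).
\end{equation}
Draw independently an index $\iota$ with probabilities $\mathsf p_\iota$, a uniform number $\mathsf u\in(0,1)$, and a Gaussian vector $\zeta$. Given $x$ and $\xi$, set
\begin{equation}\label{probe}
\begin{gathered}
q=\tfrac12\sin\phi_\iota,\qquad r=N\mathsf u^2,\qquad a=(-1)^\iota(2N)^{3/2},\\
y=x+\sqrt{2r}\,\big(q\xi+\sqrt{1-q^2}\,\zeta\big).
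\end{gathered}
\end{equation}
We call $(a,y)$ a \emph{probe of order $N$ at $(x,\xi)$}, and we put $e_N[g](x,\xi)=\EE[a\,g(y)]$.

\begin{lemma}\label{lem:probe}
In every dimension, $\|e_N-e\|_*\le Ce^{-N/2}$.
\end{lemma}

\begin{proof}
The operator $\mathcal K=2N\,\EE[(-1)^{\iota+1}O_q]$ multiplies the Hermite polynomials of degree $m$ by $2N\,\EE[(-1)^{\iota+1}q^m]$. For $m\le N$, apply \eqref{riesz} to $u(\phi)=(\frac12\sin\phi)^m$. It shows that the multiplier is $1$ if $m=1$ and $0$ otherwise. For $m>N$ the multiplier has modulus at most $N2^{-N}$. Thus $\|\mathcal K-\Pi_1\|\le N2^{-N}$ on $L^2(M\,d\xi)$.

Put $G_{x,r}(\xi)=g(x+\sqrt{2r}\,\xi)$. Then $\xi\cdot\nabla H_rg(x)=(2r)^{-1/2}\Pi_1G_{x,r}(\xi)$. The variable $r$ has density $(2N)^{-1/2}(2r)^{-1/2}$ on $(0,N)$. Therefore
\[
e_N[g]-e[g]=-\int_0^N(2r)^{-1/2}(\mathcal K-\Pi_1)G_{x,r}(\xi)\,dr+\int_N^\infty\xi\cdot\nabla H_rg(x)\,dr.
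\]
The norm of $G_{x,r}$ in $L^2(M\,d\xi)$ is $(H_rg^2)^{1/2}(x)$. For $p=2,\infty$, this function has $L^p_x$ norm at most $\|g\|_{L^p}$. So the first integral contributes at most $\sqrt{2N}\,N2^{-N}\|g\|_{L^p}\le Ce^{-N/2}\|g\|_{L^p}$. The second contributes at most $Ce^{-N/2}\|g\|_{L^p}$, by \eqref{heat} when $p=\infty$ and by Fourier series when $p=2$.
\end{proof}

\subsection{The multilevel recursion}
The algorithm depends on $K$ and on one integer $n\ge3$. It has access to Borel functions $\tFin$ and $\tilde h$ with values in $[0,K]$, extended by \eqref{fold}, such that
\begin{equation}\label{data}
\|\tFin-\Fin\|+\|\tilde h-h\|\le\eta.
\end{equation}
Exact data correspond to $\eta=0$. Put $N_j=\lceil j\log n\rceil$.

A \emph{collision of order $N$ at $(t,z)$} is drawn in three steps.
\begin{enumerate}
\item Draw $\tau>0$ with density $\mathsf m(\tau)=\sqrt{n/(\pi\tau)}\,e^{-n\tau}$, and put $b=\mathbf 1_{\tau<t}\,\omega(\tau)/\mathsf m(\tau)$.
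\item Draw a backward step $(Z_\tau,\xi_\tau)$ from $z$, with $Z_\tau=(X,V)$.
\item Draw a probe $(a,y)$ of order $N$ at $(X,\xi_\tau)$.
\end{enumerate}
For functions $U(t,z)$ and $g(t,x)$, the collision returns
\[
\mathcal B(U,g)=ab\,U(t-\tau,Z_\tau)\,g(t-\tau,y),
\]
which is understood to be zero if $\tau\ge t$. By construction and by Lemma \ref{lem:step},
\begin{equation}\label{collision}
\EE\,\mathcal B(U,g)=\D(Ue_N[g])(t,z),\qquad|ab|\le CN^{3/2}n^{-1/2}e^{n\tau}.
\end{equation}

We now define random functions $U_k(t,z)$ and $g_k(t,x)$, starting from $U_0=0$ and $g_0=0$. For $k\ge1$ let
\begin{equation}\label{mlp}
U_k(t,z)=\frac1{n^k}\sum_{i=1}^{n^k}\tFin(Z_t)+\sum_{l=1}^{k-1}\frac1{n^{k-l}}\sum_{i=1}^{n^{k-l}}\big(\mathcal B(U_l,g_l)-\mathcal B(U_{l-1},g_{l-1})\big).
\end{equation}
Every summand uses its own independent random numbers and its own independent copies of the lower levels. In the first sum, $Z_t$ is a backward step of length $t$ from $z$. In the second sum, the two terms of a summand share one collision of order $N_{k-l}$ at $(t,z)$.

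Let $\varrho_k(t,x)$ be an independent copy of the right-hand side of \eqref{mlp}, in which every summand is evaluated at its own Gaussian velocity $v$. We complete the recursion by
\begin{equation}\label{clip}
\hat\rho_k=\min\{\max\{\varrho_k,0\},K\},\qquad g_k=\hat\rho_k-\tilde h.
\end{equation}
Thus $|g_k|\le K$.

\subsection{Summary of the algorithm}
The approximations of $F$ and $\rho$ are $U_n$ and $\hat\rho_n$. The approximation of the field is
\begin{equation}\label{Ehat}
\hat E_n(t,x)=-\sqrt{2N_n}\sum_{l=1}^n\frac1{d\,n^{n-l}}\sum_{i=1}^{d\,n^{n-l}}\zeta\,(g_l-g_{l-1})(t,x+\sqrt{2r}\,\zeta).
\end{equation}
Here every summand has its own Gaussian vector $\zeta$, its own $r=N_n\mathsf u^2$, and its own copies of $g_l$ and $g_{l-1}$.

The laws of the random numbers do not depend on $(\eps,t,z)$. They are drawn once, and the same draw is used for all values of these variables.

\section{Part II. On convergence of DNN solutions to the solution of the VPFP system}\label{sec:II}

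\subsection{Convergence of the recursion}

\begin{theorem}\label{thm:sampling}
Let $K\ge1$, $T>0$ and $\gamma>0$. There is $\delta_0=\delta_0(K,T,\gamma)>0$ such that for each $\delta\in(0,\delta_0)$ there is $n=n(\delta,K,T)$ with the following property. Let $d\ge1$ and $\eps\in[0,1]$. Let the data be $K$-bounded, let $F$ be a $K$-bounded solution, and let \eqref{data} hold with $\eta\le\delta^2$. Then for every $t\in(0,T]$, with norms taken over $\Omega\times\R^d$,
\[
\|U_n(t)-F(t)\|+\|\hat\rho_n(t)-\rho(t)\|+\|\hat E_n(t)-E(t)\|\le\delta/2.
\]
One value of $U_n$ or $\hat\rho_n$ needs at most $\delta^{-2-\gamma}$ values of the data. It also needs at most $d\,\delta^{-2-\gamma}$ arithmetic operations, elementary functions and scalar random numbers. One value of $\hat E_n$ needs at most $d$ times these amounts.
\end{theorem}

By Theorem \ref{thm:exist}, the hypothesis on $F$ holds under \eqref{Lip} for all $\eps\le\eps_0$, with $K_*$ in place of $K$.

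\begin{proof}
A reflection of $z$ in the $i$-th coordinate is compensated by changing the sign of the $i$-th coordinate of every Gaussian vector. Hence the mean square errors at a point are invariant under the reflections, and their averages over $\Omega$ and over $\TT^d$ agree. We work on $\TT^d$. Let $g=\rho-h$ and
\[
Y_k=\|U_k-F\|_{(n)}+\|g_k-g\|_{(n)},
\]
so that $Y_0\le2K$. Since $0\le\rho\le K$, we have $\|g_k-g\|\le\|\varrho_k-\rho\|+\eta$ for $k\ge1$.

\emph{Step 1. The fluctuation.} Let $z$ have law $\mu$, and consider a collision of order $N$ with $\tau<t$ given. By Lemma \ref{lem:step}, $Z_\tau=(X,V)$ has law $\mu$, the point $y$ is uniform, and $(X,y)$ is independent of $V$. Write
\[
U_l(Z_\tau)g_l(y)-F(Z_\tau)g(y)=(U_l-F)(Z_\tau)\,g_l(y)+F(X,V)\,(g_l-g)(y),
\]
with all functions taken at time $t-\tau$. In the first term we use $|g_l|\le K$. In the second we integrate in $V$ and use $\av{F^2}\le K^2$. The functions $U_l,g_l$ are independent of the collision, so the root mean square of this expression is at most $Ke^{n(t-\tau)}Y_l$. By \eqref{collision},
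\[
\|\mathcal B(U_l,g_l)-\mathcal B(U_{l-1},g_{l-1})\|\le CKN^{3/2}n^{-1/2}e^{nt}(Y_l+Y_{l-1}).
\]
For fixed $z$, each average in \eqref{mlp} has independent and identically distributed terms. With $j=k-l$ we obtain
\begin{equation}\label{fluct}
\|U_k-\EE U_k\|_{(n)}\le Kn^{-k/2}+CK\sum_{j=1}^{k-1}N_j^{3/2}n^{-(j+1)/2}(Y_{k-j}+Y_{k-j-1}).
\end{equation}
The same bound holds for $\varrho_k-\EE\varrho_k$, because its summands have the same second moments.

\emph{Step 2. The bias.} Take the expectation in \eqref{mlp}, use \eqref{collision}, and write $e_{N_j}=e+\mathcal L_j$. The terms with $e$ telescope. Subtracting \eqref{duhamel},
\begin{align*}
\EE U_k-F={}&(P_t^\eps)^*(\tFin-\Fin)+\EE\,\D\big(U_{k-1}e[g_{k-1}]-Fe[g]\big)\\
&+\sum_{l=1}^{k-1}\EE\,\D\big(U_l\mathcal L_{k-l}[g_l]-U_{l-1}\mathcal L_{k-l}[g_{l-1}]\big).
\end{align*}
Lemma \ref{lem:probe} gives $\|\mathcal L_j\|_*\le Cn^{-j/2}$. In the last sum we add and subtract $F\mathcal L_{k-l}[g]$. Lemma \ref{lem:stab} with $\lambda=n$ then yields
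\begin{equation}\label{bias}
\|\EE U_k-F\|_{(n)}\le\eta+CKn^{-1/2}Y_{k-1}+CK\sum_{j=1}^{k-1}n^{-(j+1)/2}(Y_{k-j}+Y_{k-j-1}).
\end{equation}
Since $\EE\varrho_k=\av{\EE U_k}$, the same bound holds for $\EE\varrho_k-\rho$.

\emph{Step 3. The induction.} We have $N_j\le2j\log n$. So \eqref{fluct} and \eqref{bias} give, for some $C_2=C_2(K)\ge K$,
\[
Y_k\le C_2(n^{-k/2}+\eta)+C_2(\log n)^{3/2}\sum_{j=1}^kj^{3/2}n^{-j/2}Y_{k-j}.
\]
Choose $C_3=C_3(K)>1$ with $C_2\sum_{j\ge1}j^{3/2}C_3^{-j}\le\frac12$, and put
\[
Q=C_3(\log n)^{3/2}n^{-1/2}.
\]
Take $n\ge n_0(K)$ so that $Q\le1$. Then $C_2(\log n)^{3/2}\sum_jj^{3/2}n^{-j/2}Q^{-j}\le\frac12$, and induction on $k$ gives
\begin{equation}\label{Yk}
Y_k\le2C_2(Q^k+\eta).
\end{equation}

\emph{Step 4. The field.} We have $\EE\hat E_n=-\int_0^{N_n}\nabla H_r\EE g_n\,dr$. By Fourier series, this is within $\|g_n-g\|+CKn^{-n/2}$ of $E$. Since $x$ is uniform, a summand of \eqref{Ehat} has norm $\sqrt d\,\|g_l-g_{l-1}\|$. Therefore
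\[
\|\hat E_n(t)-\EE\hat E_n(t)\|\le\sqrt{2N_n}\,e^{nT}\sum_{l=1}^nn^{-(n-l)/2}(Y_l+Y_{l-1}).
\]
By \eqref{Yk} and $n^{-1/2}\le Q$, the sum of the three errors in the theorem is at most
\begin{equation}\label{total}
C_Kn^3e^{nT}(Q^n+\eta).
\end{equation}

\emph{Step 5. The cost.} Let $c_k$ bound the total number of collisions and data values used for one value of $U_k$ or $g_k$. We may take $c_0=0$ and
\[
c_k=1+n^k+\sum_{l=1}^{k-1}n^{k-l}(1+2c_l+2c_{l-1}).
\]
If $c_l\le(6n)^l$ for $l<k$, then $c_k\le n^k(2+4\sum_{l=1}^{k-1}6^l)\le(6n)^k$. Each collision or backward step takes $Cd$ operations. For $\hat E_n$ the corresponding count is at most $Cd(6n)^n$.

Let $n\ge n_0$ be the least integer with $C_Kn^3e^{nT}Q^n\le\delta/4$. The logarithm of the left-hand side is $-(\frac12+o(1))n\log n$. Hence, as $\delta\to0$,
\begin{equation}\label{nchoice}
n\log n=(2+o(1))\log(1/\delta),\qquad(6n)^n=\delta^{-2+o(1)},\qquad n^3e^{nT}=\delta^{-o(1)},
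\end{equation}
where the $o(1)$ terms depend only on $K$ and $T$. Since $\eta\le\delta^2$, the quantity \eqref{total} is at most $\delta/2$ for small $\delta$.
\end{proof}

\begin{remark}
The exponent $2$ in the number of data values cannot be lowered. Take $\eps=0$, $h=1$ and $\Fin=1+\psi(v_1)\sin(\pi x_1/2)$ with $|\psi|\le1$. As $t\to0$, $\rho(t)$ tends to $1+\av\psi\sin(\pi x_1/2)$, uniformly in $\psi$. An algorithm as in the theorem thus computes the integral of an arbitrary bounded function with error $C\delta$. Any randomized method needs $\delta^{-2}/C$ values for this \cite{Novak}.
\end{remark}

\subsection{The DNN solutions}
A ReLU network is a finite directed acyclic graph. Each hidden vertex returns the positive part of an affine function of its predecessors, and each output vertex returns an affine function of its predecessors. The graph is the \emph{architecture}, and its number of vertices and edges is the \emph{size}.

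We use the following result of Yarotsky \cite[Proposition 3]{Yarotsky}, after rescaling. For $G\ge2$ and $0<\eta'<1$, there is a ReLU network of size $C\log(G/\eta')$ that computes the product of two numbers in $[-G,G]$ with error at most $\eta'$.

\begin{theorem}\label{thm:network}
Assume the hypotheses of Theorem \ref{thm:sampling}, with $\delta_0(K,T,\gamma)$ decreased if necessary. Suppose that $\tFin$ on $\Omega\times\R^d$ and $\tilde h$ on $\Omega$ are ReLU networks of size at most $S$. Then for each $t\in(0,T]$ the random numbers of Section \ref{sec:method} determine ReLU networks $F^{nn}_\eps(x,v)$, $\rho^{nn}_\eps(x)$ and $E^{nn}_\eps(x)$ such that, over $\Omega\times\R^d$,
\[
\|F^{nn}_\eps-F_\eps(t)\|+\|\rho^{nn}_\eps-\rho_\eps(t)\|+\|E^{nn}_\eps-E_\eps(t)\|\le\delta.
\]
The first two networks have size at most
\[
\delta^{-2-\gamma}(S+d\log2d),
\]
and the third has at most $d$ times this size. The architectures do not depend on $\eps$. The weights are explicit continuous functions of $\eps\in[0,1]$.
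\end{theorem}

Recall that the norms include the expectation. In particular, some draw has total error at most $\delta$, and a random draw has total error at most $2\delta$ with probability at least $3/4$. Networks for the data can always be clipped to $[0,K]$ without increasing their error.

\begin{proof}
Freeze $t$ and the random numbers, and delete the collisions with $b=0$. Which collisions are deleted does not depend on $\eps$. Formulas \eqref{mlp}--\eqref{Ehat} now describe finite trees. Their inner vertices take linear combinations, clip to $[0,K]$, or multiply two numbers. Their leaves evaluate $\tFin$ or $\tilde h$ at the fold \eqref{fold} of a point. By \eqref{step} and \eqref{probe}, the $i$-th position and velocity coordinates of that point are affine functions of $(x_i,v_i)$. So the point costs $Cd$ edges. Only the products and the fold have to be approximated. Note that $\log(1/\delta)\le Cn^2$ by \eqref{nchoice}.

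\emph{The products.} By \eqref{collision}, $|ab|\le e^{C_Tn}$. For arbitrary leaf values in $[0,K]$, induction in \eqref{mlp} gives $|U_k|\le G:=e^{C_{K,T}n^2}$ for $k\le n$. Replace each product by a network with error $\eta'$ on $[-2G,2G]^2$. Let $\Delta_k$ be the largest resulting change of a value of level at most $k$. As long as $\Delta_{k-1}\le G$,
\[
\Delta_k\le2ne^{C_Tn}\big(\eta'+(K+G)\Delta_{k-1}\big).
\]
Thus $\Delta_n\le e^{C_{K,T}n^3}\eta'$ when $\eta'$ is small enough. The field \eqref{Ehat} changes by at most $Cn^2\sqrt d\,\Delta_n$ in norm. We can therefore make the total change less than $\delta/4$ with product networks of size $C_{K,T}(n^3+\log d)$.

\emph{The fold.} Let $R\ge2$. On $[-R,R]$, the function $\varpi$ is a ReLU network of size $CR$. So is a piecewise linear function that equals $\varpi'$ except within a distance $\eta''$ of the odd integers. For $s=\pm1$ and $|v_i|\le R$,
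\[
sv_i=2(v_i+Rs)_+-v_i-R(s+1).
\]
Hence a network of size $CdR$ computes \eqref{fold} exactly, unless a coordinate exceeds $R$ in modulus or a position coordinate is within $\eta''$ of an odd integer. Let $\mathcal A$ be the event that this happens at some leaf, when $z$ is drawn from $\mu$ on $\Omega\times\R^d$.

Condition on the non-Gaussian random numbers. At a leaf, the velocity is a Gaussian vector. Each position coordinate is $x_i$ plus at most $2n+1$ centered normal increments, of variance at most $C(T+N_n)$ each. By the reflection symmetry, its fold is uniform on $(-1,1)$. There are at most $Cd(6n)^n$ leaves. A union bound gives
\[
\mathbb P(\mathcal A)\le Cd^2(6n)^n\Big(\eta''+n\exp\big(-R^2/(C_Tn^4)\big)\Big).
\]
With $R=C_{K,T}n^3\sqrt{\log2d}$ and $\eta''$ small, this is at most $(\delta/(dG))^8$. The leaf values stay in $[0,K]$ on $\mathcal A$. So the trees with exact products, for either version of the fold, have $L^4$ norms at most $C\sqrt d\,G$. By H\"older's inequality, the approximate fold changes them by less than $\delta/4$ in total when $\delta$ is small.

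\emph{The size.} Each of the first two networks has at most $C(6n)^n$ leaves and products. Its size is therefore at most $C_{K,T}n^3(6n)^n(S+d\log2d)$, and we conclude by \eqref{nchoice}. The third network has at most $Cd$ times as many leaves and products. The numbers $G,R,\eta',\eta''$ do not depend on $\eps$. Only the affine maps at the leaves and the coefficients $b$ do. They are continuous on $[0,1]$ because every backward step has positive length.
\end{proof}

\section{Part III. On convergence of DNN solutions to the solution of the PNP system}\label{sec:III}

At $\eps=0$ we need no hypothesis on the solution and no regularity of the data.

\begin{theorem}\label{thm:pnp}
Let the data be $K$-bounded. Then Theorems \ref{thm:sampling} and \ref{thm:network} apply to the PNP system in every dimension, with $K_*$ in place of $K$. Moreover, $U_n$ and $F^{nn}_0$ do not depend on $v$.
\end{theorem}

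\begin{proof}
Theorem \ref{thm:exist} provides the $K_*$-bounded solution. At $\eps=0$, the step \eqref{step} reads $V=\zeta_1$, $X=x-\sqrt{2\tau}\,\zeta_2$ and $\xi_\tau=\zeta_2$. Thus $v$ enters no leaf.
\end{proof}

The next statement shows that no method based on a fixed linear space has polynomial size, even for smooth data and positive times. This includes spectral methods, finite elements and sparse grids, when the space is chosen independently of the data.

\begin{proposition}\label{prop:linear}
There is $c_T>0$ with the following property. Let $0<t\le T$ and $0<\delta<c_T$. Suppose that a linear space $\mathcal W\subset L^2(\Omega)$ contains a function within $\delta$ of $\rho(t)$ for all smooth $2$-bounded data with $h=1$. Then
\[
\dim\mathcal W\ge\frac34\binom dk\qquad\text{for every integer }1\le k\le\min\{d,c_T\log(1/\delta)\}.
\]
\end{proposition}

\begin{proof}
For $I\subset\{1,\dots,d\}$ with $k$ elements, put $\varphi_I=\prod_{i\in I}\sin(\pi x_i/2)$. These functions are orthogonal and have norm $2^{-k/2}$. Take $\rho(0)=1+\sqrt\delta\,\varphi_I$. Then $u=\rho-1$ solves
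\[
\partial_tu=\Delta u-u-\dv(uE[u])=\Delta u-E[u]\cdot\nabla u-\rho u.
\]
The maximum principle gives $|u|\le\sqrt\delta$, so $\|uE[u]\|\le\delta$. Duhamel's formula then gives
\[
\big\|u(t)-\sqrt\delta\,e^{-(1+\pi^2k/4)t}\varphi_I\big\|\le C\delta.
\]
The constant solution $1$ is also within $\delta$ of $\mathcal W$. So the unit vector $2^{k/2}\varphi_I$ is within $C\sqrt\delta\,2^{k/2}e^{(1+\pi^2k/4)T}$ of $\mathcal W$. This is at most $1/2$ if $c_T$ is small. Each of these $\binom dk$ orthonormal vectors thus has a projection on $\mathcal W$ of squared norm at least $3/4$. The sum of the squared norms is at most $\dim\mathcal W$.
\end{proof}

\section{Part IV. On the diffusion limit of the DNN solutions}\label{sec:IV}

In this section the data are $K$-bounded and satisfy \eqref{Lip}. We assume that \eqref{data} holds with $\eta\le\delta^2$ for ReLU networks of size at most $S$. The construction is run with $K_*$ in place of $K$, and $\delta$ is small depending on $K$ and $T$.

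\begin{theorem}\label{thm:ap}
Fix $t\in(0,T]$ and use the same random numbers for all $\eps$. As $\eps\to0$, almost surely, the weights of $F_\eps^{nn}$, $\rho^{nn}_\eps$ and $E^{nn}_\eps$ converge to those of the PNP networks of Theorem \ref{thm:pnp}, and the networks converge in $L^2(\mu)$. Moreover, for $0<\eps\le\eps_0$,
\[
\|F^{nn}_\eps-F^{nn}_0\|\le2\delta+C_{K,T}\,\eps\big(t^{-1/2}+\log(2/\eps)\big).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:network}, the architectures are fixed and the weights are continuous at $\eps=0$. So the networks converge pointwise. The proof of that theorem bounds them uniformly in $\eps$ and $z$ for each draw, so they converge in $L^2(\mu)$. The estimate follows from Theorems \ref{thm:limit}, \ref{thm:network} and \ref{thm:pnp}.
\end{proof}

This is the AP property in the sense of \cite{Jin}, and it completes the diagram \eqref{diagram}. The networks of \cite{LJH} also take the time as an input. At the price of a larger absolute exponent, we can take both the time and the Knudsen number as inputs.

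\begin{theorem}\label{thm:single}
There is an absolute constant $p_*$ such that, under the assumptions of this section, some ReLU network $F^{nn}(\eps,t,x,v)$ of size at most $\delta^{-p_*}(S+d\log2d)$ satisfies
\[
\sup_{0\le\eps\le\eps_0}\ \sup_{\delta\le t\le T}\|F^{nn}(\eps,t,\cdot)-F_\eps(t)\|\le2\delta.
\]
\end{theorem}

\begin{proof}
Let $p$ be as in Lemma \ref{lem:op}. We claim that, for $\eps,\eps'\in[0,\eps_0]$ and $t,t'\in[\delta,T]$,
\begin{equation}\label{modulus}
|\eps-\eps'|+|t-t'|\le\delta^{4p+2}\quad\Longrightarrow\quad\|F_\eps(t)-F_{\eps'}(t')\|\le C_{K,T}\delta^2.
\end{equation}
In the integral in \eqref{duhamel}, we have $\|FE[g]\|\le C_{K,T}$. The part where $t-s\le2\delta^4$ thus has norm at most $C_{K,T}\delta^2$. On the remaining part, and for the free term, we use Lemma \ref{lem:op}(b) with $\tau_0=\delta^4$. This proves \eqref{modulus} when $\eps=\eps'$.

To compare $\eps$ and $\eps'$ at equal times, subtract the two Duhamel formulas as in the proof of Theorem \ref{thm:limit}. The same splitting lets us apply \eqref{gronwall} with $w(t)=C_{K,T}(\delta^2+\mathbf 1_{t\le\delta^4})$. This gives the claim.

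Triangulate $[0,\eps_0]\times[\delta,T]$ by a regular grid with at most $C_T\delta^{-8p-4}$ nodes, fine enough for \eqref{modulus} to apply in each triangle. The hat functions $\chi_m(\eps,t)$ are ReLU networks of bounded size and form a partition of unity. At each node, Theorem \ref{thm:network} with $\gamma=1$ gives a deterministic network $F_m$ with error at most $\delta$ and $|F_m|\le2G$. Then $\sum_m\chi_mF_m$ has error at most $\delta+C_{K,T}\delta^2$ for all $(\eps,t)$. Replacing its products by Yarotsky's networks, with total error $\delta/2$, completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}
We have established the four sides of the diagram \eqref{diagram} on the cube, for large data and for Knudsen numbers below a threshold that does not depend on the dimension. In this range, one value of the solution costs as many values of the data as one integral does, up to a factor $\delta^{-o(1)}$. The network for the distribution is larger than the networks for the data by essentially the Monte Carlo factor $\delta^{-2}$, uniformly in $\eps$.

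The results have several limits. The constants deteriorate quickly with $K$ and $T$. In particular the bounds are not polynomial for products of $d$ copies of a fixed non-equilibrium density, for which $K$ grows exponentially in $d$. Outside \eqref{threshold}, Theorems \ref{thm:sampling} and \ref{thm:network} are conditional on the bound $\av{F^2}\le K^2$. The cube is used through the reflection \eqref{fold} and the explicit Gaussian kernels, so curved walls need a new idea. Finally, our weights are sampled. Whether gradient descent on a residual loss, as in \cite{LJH}, finds networks of comparable size in polynomial time is not settled here.

\end{document}
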